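# A Sharp Step-Size Threshold for Outlier Robust Adversarial Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Outlier robust adversarial training (ORAT) minimizes a ranked range of adversarial losses by stochastic gradient descent-ascent on a model $\theta$ and two auxiliary variables $\lambda,\hat\lambda$, all with one step size. Whether this algorithm converges was left open. We give the three variables step sizes $a\eta_t,b\eta_t,c\eta_t$ and show that, for $G$-Lipschitz losses, the worst-case behavior changes at $c=b+aG^2$.

Below this threshold, we construct a one-dimensional adversarial logistic regression problem, with repeated samples, whose ORAT objective is strictly convex. For small constant or Robbins–Monro steps, the long-run average optimization error exceeds a positive constant, from every initialization and for every batch size. Equal step sizes are always below the threshold, and twenty samples then suffice. With full batches and small steps, failure also occurs on an open set of datasets and initializations.

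Above the threshold, every limit point is almost surely stationary for the min-max objective, assuming definable losses, exact subgradients, Robbins–Monro steps and bounded model iterates. The case of equality is not covered.

## 1. Introduction

A classifier may have to withstand both corrupted training samples and perturbed test inputs. Hu et al. (2023) address the two together with ORAT, which sorts the adversarial losses and averages those ranked $m+1$ through $k$. To avoid sorting, they rewrite the objective as a min-max problem with two scalar variables. Their Algorithm 1 descends in $\theta$ and $\lambda$ and ascends in $\hat\lambda$, at the cost of ordinary adversarial training. They observe convergence in experiments and list the optimization error as future work.

The scalar variables track two quantiles of the losses while the model changes those losses. One might expect a small common step size to make this tracking accurate. Failing that, one might expect it to be enough to update the model more slowly than the two scalars.

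In this work, we show that both expectations are false, and we identify the condition that is needed:
$$
\text{step of }\hat\lambda\;>\;\text{step of }\lambda\;+\;G^2\times\text{step of }\theta .
$$
Our contributions are the following.

- When the inequality is strictly reversed, we give a strictly convex instance with repeated samples on which the average optimization error does not vanish, whatever the initialization and batch size (Theorem 1). This covers the published algorithm.
- We show that repeated samples are not essential. With full batches, small steps and $k=n$, the algorithm fails on an open set of datasets and initializations (Theorem 2).
- When the inequality holds, we prove that limit points are stationary, for definable losses, exact subgradients, Robbins–Monro steps and bounded model iterates (Theorem 3). The threshold in Theorem 1 is therefore sharp.

## 2. Background

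**Ranked-Range Optimization.** Hu et al. (2020) introduced the average of ranked range and minimized it as a difference of convex functions. Yao et al. (2022) find nearly $\varepsilon$-critical points of such objectives in $\tilde O(\varepsilon^{-6})$ steps. Q. Hu et al. (2024) obtain $O(\varepsilon^{-4})$ for differences of weakly convex functions with a single loop. These two methods smooth the objective by Moreau envelopes and maintain extra copies of the model. Haddock et al. (2026) filter by a loss quantile computed within each random sample. None of these results concerns the ORAT recursion.

**Step-Size Ratios in Descent-Ascent.** For smooth nonconvex-concave problems, Lin et al. (2020) use a ratio of ascent to descent steps that grows without bound as the target error shrinks. Near a nondegenerate equilibrium of a smooth game, a finite ratio suffices (Fiez and Ratliff, 2021). The closest result to ours is that of Li et al. (2022), who show that the local worst-case threshold is the condition number $\kappa$ of the maximizing player. Under Polyak–Łojasiewicz conditions the dynamics can cycle (Mourrat, 2026), and a ratio of order $\kappa^2$ can be necessary (Ha, 2026).

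These theorems do not apply to ORAT, whose min-max objective is piecewise linear in the ascent variable and has concave kinks in the descent variables. Our threshold is global and involves no curvature.

**Techniques.** Potentials that add a multiple of the ascent gap to the max function were used by Yang et al. (2020). We use one with a particular weight, together with the framework of Davis et al. (2020). The lower bounds follow Chetaev's classical idea of proving instability with a function that increases along the dynamics (see Khalil, 2002).

## 3. Method

Let
$$\ell_i(\theta)=\max_{\|\tilde{\mathbf x}-\mathbf x_i\|\le\epsilon}\ell(\theta;\tilde{\mathbf x},y_i),\qquad i=1,\dots,n,$$
be nonnegative, locally Lipschitz adversarial losses on $\mathbb R^d$. Write $\partial\ell_i$ for the Clarke subdifferential and $\ell_{[i]}$ for the $i$-th largest loss. Fix $1\le m<k\le n$, and put $\mu=m/n$ and $\nu=(k-m)/n$. Up to the factor $\nu$, the ORAT objective is
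$$F(\theta)=\frac1n\sum_{i=m+1}^k\ell_{[i]}(\theta).$$
With $s_i=[\ell_i(\theta)-\lambda]_+$, the reformulation of Hu et al. (2023) is $F=\min_\lambda\max_{\hat\lambda}L$, where
$$L(\theta,\lambda,\hat\lambda)=\nu\lambda+(1-\mu)\hat\lambda-\frac1n\sum_{i=1}^n[\hat\lambda-s_i]_+ .$$

Let $p_i=\mathbb 1\{\ell_i>\lambda\}$ and $q_i=\mathbb 1\{\hat\lambda>s_i\}$, and let $g_i(\theta)\in\partial\ell_i(\theta)$ be a Borel selection. At each step, independently draw a uniformly random batch $\mathcal S_t$ of fixed size. For constants $a,b,c>0$ and deterministic steps $\eta_t>0$, update $\omega=(\theta,\lambda,\hat\lambda)$ by
$$
\begin{aligned}
\theta_{t+1}&=\theta_t-a\eta_t\operatorname{avg}_{i\in\mathcal S_t}\,p_iq_ig_i,\\
\lambda_{t+1}&=\lambda_t-b\eta_t\operatorname{avg}_{i\in\mathcal S_t}\,(\nu-p_iq_i),\\
\hat\lambda_{t+1}&=\hat\lambda_t+c\eta_t\operatorname{avg}_{i\in\mathcal S_t}\,(1-\mu-q_i).
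\end{aligned}\tag{1}
$$
For $a=b=c=1$, this is Algorithm 1 of Hu et al. (2023) with an exact inner maximization. Sample $i$ moves the model only if its loss lies in the *window* $(\lambda,u)$, where $u=\lambda+\hat\lambda$. Steps are *Robbins–Monro* if $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$.

**Definition 1.** Let $\chi(x)$ equal $\{0\}$, $[0,1]$ or $\{1\}$ for $x<0$, $x=0$ or $x>0$, respectively. A point $\omega$ is *stationary* if there are $p_i\in\chi(\ell_i-\lambda)$, $q_i\in\chi(\hat\lambda-s_i)$ and $g_i\in\partial\ell_i(\theta)$ with
$$\sum_ip_iq_ig_i=0,\qquad\sum_ip_iq_i=k-m,\qquad\sum_iq_i=n-m.$$
A *top-$j$ weight* maximizes $\sum\alpha_i\ell_i(\theta)$ over $\alpha\in[0,1]^n$ with $\sum\alpha_i=j$. A model $\theta$ is *critical* if $0\in\sum(\alpha_i-\beta_i)\partial\ell_i(\theta)$ for some top-$k$ weight $\alpha$ and top-$m$ weight $\beta$.

For distinct, continuously differentiable losses, criticality means $\nabla F(\theta)=0$.

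**Lemma 1.** *At a stationary point, one of the following holds.*

*(i) $\theta$ is critical and $\ell_{[m+1]}\le u\le\ell_{[m]}$.*

*(ii) $\hat\lambda=0$, $\lambda\ge\ell_{[m+1]}$, and at least $k-m$ losses equal $\lambda$.*

The proof is in Appendix B.1.

## 4. Analysis

### 4.1 Lower Bounds

A *logistic instance* is a dataset on the real line, with classifier $x\mapsto\theta x$ and loss $\phi(x)=\log(1+e^{-x})$. With $z_i=y_ix_i$, its adversarial losses are
$$\ell_i(\theta)=\phi(z_i\theta-\epsilon|\theta|).$$
They are convex and $(|z_i|+\epsilon)$-Lipschitz. The signed-gradient attack in the published algorithm is exact here, provided its steps add up to at least $\epsilon$.

**Theorem 1.** *Let $G>0$ and $c<b+aG^2$. There are constants $\Delta,C>0$ and a logistic instance with $\epsilon>0$, $G$-Lipschitz losses and $1=m<k<n$, with the following properties.*

*(i) $F$ is strictly convex with a minimizer $\theta^*$, and every stationary point has $\theta=\theta^*$.*

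*(ii) For every initialization, batch size, step sequence and $T$,*
$$\sum_{t<T}\eta_t\,\mathbb E\big[F(\theta_t)-F(\theta^*)\big]\ \ge\ \Delta\sum_{t<T}\eta_t-C\Big(1+\|\omega_0\|+\sum_{t<T}\eta_t^2\Big).$$

*(iii) For every initialization and batch size, and for Robbins–Monro steps, almost surely*
$$\liminf_{T\to\infty}\frac{\sum_{t<T}\eta_t\big(F(\theta_t)-F(\theta^*)\big)}{\sum_{t<T}\eta_t}\ge\Delta .$$

The proof is in Appendix B.2. For any constant step $\eta\le\Delta/(2C)$, part (ii) gives a long-run average expected error of at least $\Delta/2$. If $b=c$, the hypothesis holds for all $a,G>0$. No constant-factor slowdown of the model repairs the algorithm.

The instance in Theorem 1 has repeated samples. The next result removes them. It takes $k=n$, as do most of the reported configurations of Hu et al. (2023).

**Theorem 2.** *Let $G>0$ and $c<b+aG^2$. There are $n$, positive constants $\epsilon,\bar\eta,\Delta$, a nonempty open set $\mathcal Z\subset\mathbb R^n$ of logistic instances with $G$-Lipschitz losses, and a nonempty open set $\Omega_0\subset\mathbb R^3$, with the following properties. Run (1) with $m=1$, $k=n$, full batches, $z\in\mathcal Z$, $\omega_0\in\Omega_0$ and $\eta_t\le\bar\eta$.*

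*(i) Every iterate is at distance at least $\Delta$ from every stationary point.*

*(ii) If $c=b$ and $\sum\eta_t=\infty$, then $\liminf_tF(\theta_t)\ge\min F+\Delta$.*

*If $c\le b$, then $\Omega_0$ contains every initialization with $\theta_0=0$.*

The proof is in Appendix B.3.

### 4.2 Convergence

We now assume that the losses are definable in a common o-minimal structure (van den Dries and Miller, 1996). This includes adversarial cross-entropy losses of ReLU networks under $l_1$, $l_2$ or $l_\infty$ attacks.

**Theorem 3.** *Let the losses be definable. Let $\Theta$ be a compact set on which all their Clarke subgradients have Euclidean norm at most $G$. Suppose that $c>b+aG^2$ and that the steps are Robbins–Monro. Then, almost surely on the event that $\theta_t\in\Theta$ for all $t$, the sequence $\omega_t$ is bounded and all its limit points are stationary.*

The proof is in Appendix B.4. By Lemma 1, a limit point of $\theta_t$ is critical unless $k-m$ losses coincide there. The step-size condition does not involve $n$, $k$, $m$ or the dimension.

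**Remark 1.** Boundedness is not what separates Theorems 1 and 3. Add the penalty $\gamma[|\theta|-R_0]_+$ to every loss in Theorem 1, with $\gamma>0$ small and then $R_0>\theta^*$ large. The construction leaves enough slack for the losses to remain $G$-Lipschitz. Beyond $\pm R_0$, every loss increases with $|\theta|$, so $\theta_t$ stays in a fixed compact set. The penalty is convex, preserves the ranking and vanishes near $\theta^*$, so the proof of Theorem 1 is unchanged. Hence Theorem 3 becomes false for every triple with $c<b+aG^2$.

## 5. An Example

For $a=b=c=1$, Theorem 1 holds with $\epsilon=1/4$, $m=1$, $k=10$ and these twenty samples:

| Group | $z_i$ | Copies | Loss for $\theta>0$ |
|---|---|---|---|
| outliers | $-3/4$ | 2 | $\log(1+e^{\theta})$ |
| inliers | $5/4$ | 8 | $\log(1+e^{-\theta})$ |
| easy samples | $13/4$ | 10 | $\log(1+e^{-3\theta})$ |

The minimizer $\theta^*=\log8$ balances one outlier against the eight inliers. The window, however, contains both outliers or neither, so the algorithm must alternate between the two.

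Suppose that $\theta=\theta^*$ and that the window contains only the inliers. The window is one sample short, so on average $\hat\lambda$ rises and $\lambda$ falls by the same amount. Its upper end $u$ does not move. Meanwhile the model fits the inliers and pushes the outlier loss further above $u$. When the window also contains the outliers, all signs reverse. The outlier loss is thus repelled from $u$ on both sides. The proof turns this local effect into a bound for all initializations.

## 6. Conclusion

The ORAT algorithm with a common step size can fail even when its objective is strictly convex and one-dimensional. Under the assumptions of Theorem 3, enlarging the step of the single scalar $\hat\lambda$ restores convergence to stationary points, and $b+aG^2$ is the sharp threshold.

The lower bounds concern optimization error, with an instance-dependent constant $\Delta$. They do not contradict the experiments of Hu et al. (2023), which also use momentum. Momentum, the equality case and finite-time rates above the threshold remain open.

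## Appendix A. Mean Increments

Call sample $i$ *above* if $q_i=0$, *inside* if $p_iq_i=1$, and *below* otherwise. If $\hat\lambda>0$, these mean $\ell_i\ge u$, $\lambda<\ell_i<u$ and $\ell_i\le\lambda$, respectively. If $\hat\lambda\le0$, all samples are above.

Let $j_+$ and $j_-$ count the samples above and below. The conditional mean increment of (1) is $\eta_th(\omega_t)/n$, where
$$h_\theta=-a\sum_{i\text{ inside}}g_i,\qquad h_\lambda=b(n-k+m-j_+-j_-),\qquad h_{\hat\lambda}=c(j_+-m).\tag{2}$$
We call $h_W=\langle\nabla W,h\rangle$ the *drift* of a function $W$. For $K=\lambda/b+\hat\lambda/c$ and for $u$,
$$h_K=n-k-j_-,\qquad h_u=(c-b)(j_+-m)+b(n-k-j_-).\tag{3}$$

## Appendix B. Proofs

### B.1 Proof of Lemma 1

Some $q_i$ is positive, so $\hat\lambda\ge0$.

Suppose that $\hat\lambda>0$. Put $\beta_i=1-q_i$ and $\alpha_i=1-q_i(1-p_i)$. Then $\beta$ sums to $m$, equals $1$ where $\ell_i>u$, and equals $0$ where $\ell_i<u$. Likewise, $\alpha$ sums to $k$, equals $1$ where $\ell_i>\lambda$, and equals $0$ where $\ell_i<\lambda$. They are therefore top-$m$ and top-$k$ weights. Since $\alpha_i-\beta_i=p_iq_i$, case (i) holds.

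Suppose that $\hat\lambda=0$. Then $\ell_i>\lambda$ forces $q_i=0$, so at most $m$ losses exceed $\lambda$. Also, $p_iq_i>0$ forces $\ell_i=\lambda$. Since $\sum p_iq_i=k-m$, case (ii) holds. ∎

### B.2 Proof of Theorem 1

**Construction.** Choose $0<\epsilon<\zeta<\zeta'$ with $\zeta'+2\epsilon<G$ and $c<b+a\zeta^2$. Take two outliers with $z_i=\epsilon-\zeta$, $N$ inliers with $z_i=\epsilon+\zeta$, and $N'$ easy samples with $z_i=\epsilon+\zeta'$. Set $m=1$ and $k=N+2$. For $\theta>0$, the three group losses are
$$f_1(\theta)=\phi(-\zeta\theta)\ >\ f_2(\theta)=\phi(\zeta\theta)\ >\ f_3(\theta)=\phi(\zeta'\theta).$$
Put $\theta^*=(\log N)/\zeta$, $g=\zeta N/(N+1)$ and $l=f_1(\theta^*)=\log(N+1)$. At $\theta^*$,
$$f_1'=g,\qquad f_2'=-\frac gN,\qquad f_3'=-\rho g,\qquad\text{where }\rho=\frac{\zeta'}{g\,(1+N^{\zeta'/\zeta})}.$$
As $N\to\infty$, we have $g\to\zeta$ and $N\rho\to0$. Fix $N\ge8$ with
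$$\sigma:=b+ag^2-c>0,\qquad\rho\le\frac1{4N}.\tag{4}$$
Then fix $N'\ge N+2$ with
$$2b(N'+1)-c\ge1,\qquad c(N+N'+1)-2b(N+1)\ge1.\tag{5}$$
The example of Section 5 has $\zeta=1$, $\zeta'=3$, $N=8$ and $N'=10$. It satisfies (4) and (5), with $\sigma=64/81$ and $\rho=1/152$.

**Lemma 2.** *Part (i) of Theorem 1 holds for this instance.*

*Proof.* For $\theta\ge0$ we have $nF=f_1+Nf_2$. For $\theta<0$ the ranking is reversed, and $nF=(N+1)\phi((\zeta'+2\epsilon)\theta)$. Both pieces are strictly convex. At zero, the left derivative $-(N+1)(\zeta'+2\epsilon)/2$ is smaller than the right derivative $-(N-1)\zeta/2$. So $F$ is strictly convex, and $F'(\theta^*)=0$.

If $\theta\le0$, outlier subgradients are at most $\zeta$, and all others are at most $-\zeta/2$. Any weights $w_i\in[0,1]$ with sum $N+1$ therefore give
$$\sum_i w_ig_i\le2\zeta-(N-1)\zeta/2<0.\tag{6}$$
Thus a stationary point has $\theta>0$. There, only the two outliers have loss at least $\ell_{[2]}$, which excludes case (ii) of Lemma 1. Tied losses are identical functions, so criticality means $F'(\theta)=0$. ∎

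**Lemma 3.** *There are a Lipschitz function $W:\mathbb R^3\to\mathbb R$ that is bounded above, a bounded vector field $W'$, and constants $\Delta_0,C_0>0$ such that, for all $\omega,\tilde\omega$,*
$$W(\tilde\omega)\ge W(\omega)+\langle W'(\omega),\tilde\omega-\omega\rangle-C_0\|\tilde\omega-\omega\|^2,\tag{7}$$
$$\langle W'(\omega),h(\omega)\rangle\ge\Delta_0-C_0\big(F(\theta)-F(\theta^*)\big).\tag{8}$$

*Proof.* Put $r=\theta-\theta^*$. We first work in a slab $|r|\le r_0$, narrow enough that
$$\theta>0,\qquad f_2<1,\qquad2<f_1<l+1.$$
The variables $\lambda,\hat\lambda$ are unrestricted, and every $O(|r|)$ below is uniform in them.

Describe a state by three letters, which say whether the outliers, inliers and easy samples are above (A), inside (I) or below (B). The groups are ordered, so there are ten possible words.

*Step 1: an almost linear function.* Let
$$\Lambda=\frac{\hat\lambda}{c}-\frac{\tanh r}{ag}+\frac K{2N}.$$
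Let $\pi_1,\pi_2,\pi_3$ indicate which groups are inside. By (2) and (3),
$$h_\Lambda=(j_+-1)+(2\pi_1-\pi_2-\rho N'\pi_3)+\frac{N'-j_-}{2N}+O(|r|).$$
By (4), the main term takes the following values.

| Word | Main term of $h_\Lambda$ |
|---|---|
| AAA, AAI, AAB | at least $N+1$ |
| AII, III | $N'\big(\frac1{2N}-\rho\big)\ge\frac14$ |
| ABB, IBB | $\frac12$ |
| AIB, IIB | $0$ |
| BBB | $-1-\frac{N+2}{2N}\ge-2$ |

*Step 2: the repelling term.* Define $D=\phi(-\zeta\theta)-u$ on all of $\mathbb R^3$, and let $U=|\tanh D|$. As the gradient of $U$ we use $\operatorname{sgn}(D)\nabla\tanh D$, with $\operatorname{sgn}(0)=1$. The function $\tanh D$ has bounded first and second derivatives, and
$$U(\tilde\omega)\ge\operatorname{sgn}(D(\omega))\tanh D(\tilde\omega),$$
with equality at $\tilde\omega=\omega$. Hence $U$ satisfies an inequality of the form (7).

In word AIB we have $D\ge0$ and $h=(ag+O(|r|),-b,c)$. In word IIB we have $D<0$ and $h=(-ag+O(|r|),b,-c)$. In both,
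$$h_U=\sigma\operatorname{sech}^2D+O(|r|).\tag{9}$$
Fix $\delta>0$ such that $\delta|h_U|\le1/8$ everywhere.

*Step 3: penalties.* Let $\psi(x)=\int_0^x\min\{1,[s]_+\}\,ds$ and $R=2l+3$. Define
$$P_1=\psi(\lambda-1),\qquad P_2=\psi(-\lambda-u),\qquad P_3=\psi(\hat\lambda-R).$$

If $\lambda>1$, at most two samples are inside, so $h_\lambda<0$. Thus $h_{P_1}\le0$. In word BBB we have $\lambda>2$, and $h_{P_1}=-b(N+1)$.

If $\lambda+u<0$, then $\lambda<0$ or $\hat\lambda<0$, and in either case $j_-=0$. The drift of $\lambda+u$ is then
$$2b(N'+1-j_+)+c(j_+-1).$$
This is affine in $j_+$, and by (5) it is at least $1$ at $j_+=0$ and at $j_+=n$. So $h_{P_2}\le0$, and $h_{P_2}\le-1$ when $\lambda+u\le-1$.

Suppose that $\hat\lambda>R$. If $j_+=0$, then $h_{P_3}=-c\,\psi'(\hat\lambda-R)\le0$. If $j_+>0$, then $u\le f_1<l+1$, so $\lambda+u=2u-\hat\lambda<-1$. In that case $h_{P_2}\le-1$ and $h_{P_3}\le cn$.

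Consequently $P=P_1+cnP_2+P_3$ has the following properties in the slab:

- $h_P\le0$ always;
- $h_P\le-b(N+1)$ in word BBB;
- $h_P\le-c$ if $j_+=0$ and $\hat\lambda\ge R+1$.

*Step 4: combining the terms.* Let $M=\max\{2/c,1/b\}$ and
$$W=\Lambda+\delta U-MP.$$
Let $W'$ be its gradient, with the convention of Step 2. Then $W$ is Lipschitz, $W'$ is bounded, and (7) holds. Moreover,
$$\Lambda\le\frac{2[\hat\lambda]_+}c+\frac{[\lambda]_+}b+\frac1{ag}\qquad\text{and}\qquad\psi(x)\ge[x]_+-\frac12,$$
so $W$ is bounded above.

Up to $O(|r|)$, the drift of $W$ is bounded below as follows.

- In the first three rows of the table, it is at least $1/4-1/8$.
- In BBB, it is at least $-2-1/8+(N+1)$.
- In AIB or IIB with $\hat\lambda<R+1$, we have $0<\lambda<1$, so $u$ and $f_1$ both lie in $(0,R+2)$. By (9), it is at least $\delta\sigma\operatorname{sech}^2(R+2)$.
- In IIB with $\hat\lambda\ge R+1$, it is at least $Mc-1/8\ge15/8$. The word AIB cannot occur in this range, because it forces $\hat\lambda<u\le f_1<R$.

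All these bounds are positive. After shrinking $r_0$, we obtain $h_W\ge\Delta_0>0$ throughout the slab. Outside the slab, $h_W$ is bounded, and $F-F(\theta^*)$ is bounded away from zero by Lemma 2. This gives (8) for large $C_0$. ∎

*Proof of Theorem 1.* Part (i) is Lemma 2. Every increment of (1) has norm $O(\eta_t)$, uniformly in the state and the batch. Summing (7) along the iterates and applying (8) gives
$$W(\omega_T)-W(\omega_0)\ge\frac1n\sum_{t<T}\eta_t\Big(\Delta_0-C_0\big(F(\theta_t)-F(\theta^*)\big)\Big)-C_1\sum_{t<T}\eta_t^2+X_T.$$
Here $C_1$ is a constant, and $X_T$ is a mean-zero martingale with increments $O(\eta_t)$.

The left side is at most a constant times $1+\|\omega_0\|$, because $W$ is Lipschitz and bounded above. Taking expectations proves (ii), with $\Delta=\Delta_0/C_0$. For Robbins–Monro steps, $X_T$ is bounded in $L^2$ and converges almost surely. Dividing by $\sum_{t<T}\eta_t$ proves (iii). ∎

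### B.3 Proof of Theorem 2

Take the construction of B.2 without the easy samples, so that $k=n=N+2$. Let $\mathcal Z$ consist of the datasets obtained by changing each $z_i$ by less than $\tau$. The constants $\tau$ and $\bar\eta$ will be taken sufficiently small. The symbols $f_1,f_2,\theta^*,l,\sigma,D$ refer to the unperturbed data.

**Lemma 4.** *As $\tau\to0$, the pairs $(\theta,u)$ of all stationary points converge to $(\theta^*,l)$, uniformly over $\mathcal Z$. For fixed $\vartheta<\theta^*$ and small $\tau$, the function $F$ decreases on $(-\infty,\vartheta]$.*

*Proof.* The strict negativity in (6) survives the perturbation. So $F$, which is the minimum of finitely many sums of $N+1$ losses divided by $n$, decreases on $(-\infty,0]$. No stationary point has $\theta\le0$.

For $\theta>0$, the argument of Lemma 2 shows that a stationary point has $F'(\theta)=0$ and $\ell_{[2]}\le u\le\ell_{[1]}$. On this half-line the ranking is fixed, $F$ is strictly convex, and $nF'$ converges locally uniformly to $f_1'+Nf_2'$. The latter changes sign at $\theta^*$. Both claims follow. ∎

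**The case $c\le b$.** Fix
$$\frac{\log(N/2)}{\zeta}<\vartheta_0<\vartheta_1<\vartheta_2<\vartheta_3<\theta^*,$$
and put $\bar u=\ell_{[1]}(\vartheta_1)$. On $[\vartheta_0,\vartheta_1]$ we have $2f_1'>N|f_2'|$. For small $\tau$, it follows that on this interval $\theta$ can increase only when some inlier is inside and some outlier is not. We also have $\bar u\le\ell_{[2]}(\vartheta_2)$ for small $\tau$. Take $aG\bar\eta<\vartheta_1-\vartheta_0$.

We claim that
$$\Omega=\{\theta\le\vartheta_1\}\cup\{u\le\bar u\}$$
is invariant. By (3), a full-batch step with $j_+\ge1$ cannot increase $u$. There are two cases to check.

- If $\theta_t>\vartheta_1$ and $u_t\le\bar u$, then $u_t\le\ell_{[1]}(\theta_t)$. So $j_+\ge1$ and $u_{t+1}\le\bar u$.
- If $\theta_t\le\vartheta_1<\theta_{t+1}$, then $\theta_t\ge\vartheta_0$. Some inlier is inside and some outlier is not. That outlier has the larger loss, so it is above. Hence $u_{t+1}\le u_t\le\ell_{[1]}(\theta_t)\le\bar u$.

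By Lemma 4, $\Omega$ is at a uniformly positive distance from the stationary points. This proves (i) with $\Omega_0=\{\theta<\vartheta_1\}$.

For (ii), let $c=b$. If $\theta_t\le\vartheta_3$ for all $t$, then $F(\theta_t)\ge F(\vartheta_3)\ge\min F+\Delta$ for a suitable uniform $\Delta$, by Lemma 4.

Otherwise, let $s$ be the first time with $\theta_s>\vartheta_2$. From then on, $u\le\bar u\le\ell_{[2]}(\theta)$, so both outliers are above and $\theta$ is nondecreasing. Each step raises $\hat\lambda$ by at least $c\eta_t/n$ and lowers $\lambda$ by at least $b\eta_t/n$.

Let $s'$ be the step with $\theta_{s'}\le\vartheta_3<\theta_{s'+1}$. The model moves only when $\hat\lambda>0$, and by at most $aG\eta_t$ per step. For small $\bar\eta$, therefore,
$$\hat\lambda_{s'}\ge\frac{c\,(\vartheta_3-\vartheta_2-2aG\bar\eta)}{naG}>b\bar\eta .$$
At time $s'$ an inlier is inside, so $\ell_{[n]}<u$. This inequality persists. Indeed, $\ell_{[n]}$ does not increase, and by (3), $u$ changes only if $\lambda\ge\ell_{[n]}$. In that case its new value is at least $u-b\bar\eta>\lambda$.

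Eventually $\lambda<0$, and the inlier with the smallest loss is inside at every later step. Since $\sum\eta_t=\infty$, this forces $\theta_t\to\infty$. Then $F(\theta_t)\ge\ell_{[2]}(\theta_t)/n\to\infty$, which proves (ii).

**The case $b<c<b+aG^2$.** Start with $u_0>0$ and $K_0<-1/b$. Since $c>b$, this is compatible with any $\theta_0$ and any $u_0>0$.

When $u\le0$, all samples are above and $u$ increases. For small $\bar\eta$, we therefore have $u_t\ge-1$ for all $t$. The identity
$$\lambda\Big(\frac1b-\frac1c\Big)=K-\frac uc$$
shows that $K=K_0$ implies $\lambda<-1$. Then $j_-=0$, and (3) shows that the next step preserves $K$. By induction, $\lambda_t<0<\hat\lambda_t$ for all $t$. So $(\theta,u)$ follows a closed recursion, in which sample $i$ is inside exactly when $\ell_i<u$.

Near $(\theta^*,l)$ all inliers are inside. Put $r=\theta-\theta^*$, $f=f_1+Nf_2$ and $\beta=j_+-1\in\{-1,0,1\}$. Then
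$$h_\theta=a(\beta f_1'-f')+O(\tau),\qquad h_u=(c-b)\beta,\qquad\beta D\ge|D|-O(\tau).$$
Define
$$Y=\frac{u-l}{c-b}-\int_{\theta^*}^{\theta}\frac{dx}{af_1'(x)},\qquad\kappa_1=\frac{\sigma}{ag(c-b)}>0,\qquad\kappa_2=\frac{f''(\theta^*)}g>0.$$
Since $u-l=gr-D+O(r^2)$, we have
$$Y=\kappa_1r-\frac D{c-b}+O(r^2).$$
Thus $(D,Y)$ are smooth local coordinates. Their drifts are
$$h_D=\sigma\beta+O(|r|+\tau),\qquad h_Y=\frac{f'}{f_1'}+O(\tau)=\kappa_2r+O(r^2+\tau).$$
For $J=(D^2+Y^2)/2$, it follows that
$$h_J\ge\sigma|D|+\kappa_1\kappa_2r^2-O\big(|D||r|+|r|^3+\tau\big).$$

Let $\mathcal U_\varrho$ be the set $\{J\le\varrho\}$ in this coordinate neighborhood. Choose $\varrho$ small, then $\tau$, then $\bar\eta$. We can arrange that:

- $h_J$ is bounded away from zero on $\mathcal U_{3\varrho}\setminus\mathcal U_{2\varrho}$, so every step from this set increases $J$;
- no step jumps from outside $\mathcal U_{3\varrho}$ into $\mathcal U_{2\varrho}$;
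- every stationary point has $(\theta,u)\in\mathcal U_\varrho$, by Lemma 4.

A trajectory that starts outside $\mathcal U_{2\varrho}$ never enters it. This proves (i) with
$$\Omega_0=\{u>0,\ K<-1/b,\ (\theta,u)\notin\mathcal U_{2\varrho}\}.\qquad∎$$

### B.4 Proof of Theorem 3

We use two results of Davis et al. (2020).

**Chain rule (their Section 5).** If $f$ is locally Lipschitz and definable, and $\theta(\cdot)$ is absolutely continuous, then for almost every $t$ we have $\frac d{dt}f(\theta)=\langle g,\dot\theta\rangle$ for all $g\in\partial f(\theta)$.

**Convergence criterion (a special case of their Theorem 3.2).** Let $\mathcal M$ be a locally bounded set-valued map on a closed set $\mathcal X$, with closed graph and nonempty convex values. Let $\omega_{t+1}\in\omega_t+\eta_t(\mathcal M(\omega_t)+\xi_t)$ be a bounded sequence in $\mathcal X$, with Robbins–Monro steps and $\sum\eta_t\xi_t$ convergent. Suppose that a continuous function $V$ is bounded below and:

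- takes finitely many values on $\mathcal M^{-1}(0)$;
- is nonincreasing along every solution of $\dot\omega\in\mathcal M(\omega)$;
- is nonconstant along every solution that starts outside $\mathcal M^{-1}(0)$.

Then every limit point of $\omega_t$ lies in $\mathcal M^{-1}(0)$.

Take $\mathcal X=\Theta\times\mathbb R^2$. For $p_i,q_i,g_i$ ranging over the sets in Definition 1, put
$$\gamma_i=p_i(g_i,-1),\qquad v=(0,\nu)+\frac1n\sum_iq_i\gamma_i,\qquad e=1-\mu-\frac1n\sum_iq_i .$$
Let $\Gamma=\operatorname{diag}(a,\dots,a,b)$ and $\|x\|_\Gamma^2=\langle x,\Gamma x\rangle$. Let $\mathcal M(\omega)$ be the set of all vectors $(-\Gamma v,ce)$.

This map is locally bounded and has closed graph. Its values are convex, because multiplying a convex set by a nonnegative interval gives a convex set. It contains $h(\omega)/n$, and its zeros are the stationary points.

Let $Q=\{q\in[0,1]^n:\sum q_i=n-m\}$, and define
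$$\Phi(\theta,\lambda)=\nu\lambda+\frac1n\min_{q\in Q}\sum_iq_is_i,\qquad V=2\Phi-L .$$
The inequality $[\hat\lambda-s_i]_+\ge q_i(\hat\lambda-s_i)$ gives $L\le\Phi$. Also,
$$\Phi=\nu\lambda+\frac1n\sum_{i>m}[\ell_{[i]}-\lambda]_+\ge F.$$
Hence $V\ge F\ge0$.

**Lemma 5.** *If $c>b+aG^2$, then $V$ has the three properties in the convergence criterion.*

*Proof.* Consider any absolutely continuous curve. The chain rule for the losses and for the hinge gives, at almost every time and for all admissible $p,q,g$,
$$\dot s_i=\langle\gamma_i,(\dot\theta,\dot\lambda)\rangle,\qquad\dot L=\langle v,(\dot\theta,\dot\lambda)\rangle+e\,\dot{\hat\lambda}.\tag{10}$$

Given an admissible $q$, construct $q^*\in Q$ as follows. If $e\ge0$, raise coordinates toward $1$, one at a time in increasing order of $s_i$, until their sum is $n-m$. If $e<0$, lower them toward $0$ in decreasing order of $s_i$.

The vector $q$ equals $1$ where $s_i<\hat\lambda$ and $0$ where $s_i>\hat\lambda$. So $q^*$ attains the minimum in $\Phi$. All coordinates move in the same direction, and therefore
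$$\frac1n\sum_i|q_i^*-q_i|=|e|.$$
Put $v^*=(0,\nu)+\frac1n\sum q_i^*\gamma_i$. On $\mathcal X$ we have $\|\gamma_i\|_\Gamma^2\le aG^2+b$, so
$$\|v^*-v\|_\Gamma^2\le(aG^2+b)\,e^2.\tag{11}$$

With $q^*$ held fixed, $\nu\lambda+\frac1n\sum q_i^*s_i-\Phi$ is nonnegative along the curve and vanishes at the current time. Its derivative there is zero whenever it exists. Thus $\dot\Phi=\langle v^*,(\dot\theta,\dot\lambda)\rangle$ almost everywhere.

Along a solution of $\dot\omega\in\mathcal M(\omega)$, equations (10) and (11) now give
$$
\begin{aligned}
\dot V&=-\langle2v^*-v,\Gamma v\rangle-ce^2\\
&=-\|v^*\|_\Gamma^2+\|v^*-v\|_\Gamma^2-ce^2\\
&\le-\|v^*\|_\Gamma^2-(c-b-aG^2)\,e^2 .
\end{aligned}
$$
So $V$ is nonincreasing. If it is constant, then $e=0$ and $v=v^*=0$ almost everywhere. The solution is then constant and starts at a zero of $\mathcal M$.

Finally, the set of all stationary points is definable, so it is a finite union of connected $C^1$ manifolds (van den Dries and Miller, 1996). Along a curve in this set we may choose $v=0$ and $e=0$ in (10). Hence $L$ is constant on each manifold. At a stationary point we have $q=q^*$, so $L=\Phi=V$. Thus $V$ takes finitely many values there. ∎

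*Proof of Theorem 3.* Write the increment of (1) as $\eta_t(h(\omega_t)/n+\xi_t)$. The martingale $\sum\eta_t\xi_t\mathbb 1\{\theta_t\in\Theta\}$ is bounded in $L^2$ and converges almost surely. Fix a path on which it converges and $\theta_t\in\Theta$ for all $t$. Along this path the losses lie in some interval $[0,B]$.

It remains to bound $\lambda_t$ and $\hat\lambda_t$. A linear function of $\omega_t$ is bounded above if its drift is nonpositive whenever it exceeds some level. To see this, sum the increments since it was last at or below that level, or since time zero. Single increments and the partial sums of the noise are bounded.

We apply this observation, or its mirror image, four times.

1. If $\lambda\ge B$, no sample is inside and $h_\lambda<0$. So $\lambda_t$ is bounded above.
2. If $\hat\lambda\le0$, then $h_{\hat\lambda}>0$. So $\hat\lambda_t$ is bounded below.
3. If $K<\inf_t\hat\lambda_t/c$, then $\lambda<0$. Hence $j_-=0$ and $h_K\ge0$. So $K_t$ is bounded below.
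4. We have $u=bK+(1-b/c)\hat\lambda$ with $c>b$. A sufficiently large $\hat\lambda$ therefore gives $u>B$ and $h_{\hat\lambda}=-cm<0$. So $\hat\lambda_t$ is bounded above.

It follows that $\lambda_t=b(K_t-\hat\lambda_t/c)$ is bounded below as well. The sequence $\omega_t$ is bounded, and Lemma 5 with the convergence criterion completes the proof. ∎
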